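\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\B{{\mathbb B}}
\def\A{{\mathcal A}}
\def\G{{\bf G}}
\def\I{{\bf I}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\Prox{{\rm Prox}}

\title{\bf Finite Termination of an Exact Penalty Method Takes\\ About $\sqrt n$ Iterations on Random Binary Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.3cm}

\begin{abstract}
\noindent Li and Zhou penalize binary constraints by a piecewise cubic function and prove that their proximal algorithm APPA stops after finitely many iterations. We determine how many it takes on Gaussian binary quadratic programs with $n$ variables, when the penalty is large and the step size is constant. With high probability, the number is $\sqrt n$ up to logarithmic factors. Before termination, the squared distance from the $k$th iterate to the output is $n/k$ up to such factors, so the convergence is sublinear. This happens even for strongly convex objectives whose condition number tends to one, at every fixed fraction of the step size $1/L$, where $L$ is the smoothness constant. The proof represents the iterates by Brownian particles whose removal drives their own clock. We also show that a slight, adaptive decrease of the step size gives the same stationarity guarantee in $O(\log\log n)$ iterations.

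\vspace{0.3cm}
\noindent\textbf{Keywords:} binary integer programming, piecewise cubic penalty, P-stationary points, finite termination, average-case complexity, self-organized criticality
\end{abstract}

\section{Introduction}
We consider the unconstrained binary integer program
\begin{equation}\label{UBIP}
\min~f(\x),\quad{\rm s.t.}\quad\x\in\{0,1\}^n.\tag{UBIP}
\end{equation}
Li and Zhou \cite{LZ} replace it by a penalty model on the box $\B:=[0,1]^n$,
\begin{equation}\label{model}
\min_{\x\in\B}~F(\x;\lambda):=f(\x)+\lambda p(\x),\qquad p(\x):=\sum_{i=1}^n g(x_i),\qquad g(x):=1-\max\{x,1-x\}^3.
\end{equation}
They solve this model by an adaptive proximal point algorithm (APPA), recalled in Section \ref{sec:alg}. Once $\lambda$ is large, the iterates of APPA are binary. From this they deduce finite termination, which they rank above quadratic convergence. Their argument does not count the iterations. We ask how long this binary phase lasts on a typical instance, and how fast the iterates approach their limit in the meantime.

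Our instances are the random quadratics
\begin{equation}\label{f}
f(\x)=\tfrac12\langle\x,(\mu\I+\G)\x\rangle+\nu\langle\boldsymbol\zeta,\x\rangle .
\end{equation}
Here $\G$ is symmetric with zero diagonal, and the variables $G_{ij}\sim{\cal N}(0,1/n)$, $i<j$, and $\zeta_i\sim{\cal N}(0,1)$ are independent. With high probability, $\nabla f$ is Lipschitz with constant $L:=\mu+3$. We treat two settings of the data and of the step size $\eta$, with $\eta_0$ and $A$ fixed.
\begin{itemize}[leftmargin=32pt]
\item[(S1)] \emph{Indefinite objectives:} $\mu=0$, $\nu=1$, and $\eta=\eta_0/\sqrt{\log\log n}$ with $0<\eta_0\le1/8$.
\item[(S2)] \emph{Strongly convex objectives:} $\mu=\nu=\log^An$ with $A\ge2$, and $\eta=\eta_0/\mu$ with $0<\eta_0<1$.
\end{itemize}
In (S2), $f/\mu$ is the separable function $\frac12\|\x\|^2+\langle\boldsymbol\zeta,\x\rangle$ plus a quadratic form whose spectral norm tends to zero. Without that perturbation, the binary phase would end after one move.

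\subsection{Related work}
In its binary phase, APPA is a threshold dynamics that updates all coordinates at once. Earlier work on such dynamics falls into two groups, summarized in Table \ref{tab}.

The first group gives rigorous bounds. Local search by single flips can take exponential time \cite{SY}, but its smoothed complexity on complete graphs is polynomial \cite{ABPW}. Fast convergence is known when the instance has a planted solution. Koml\'os and Paturi \cite{KP} retrieve a pattern stored in a Hopfield network in $O(\log\log n)$ synchronous steps. Rounded gradient steps \cite{LYSM} and single-bit descent \cite{Pap} have recovery guarantees in MIMO detection. The instances \eqref{f} have no planted solution, and for them sufficient decrease gives only $O(n)$ iterations (Lemma \ref{lem:det}).

The second group comes from statistical physics. Gardner, Derrida and Mottishaw \cite{GDM} computed the first few synchronous steps for a Gaussian spin glass as $n\to\infty$. Eastham et al.\ \cite{EBBM} modeled the local fields as diffusing while spins flip. The idea that such dynamics end in marginally stable states is surveyed in \cite{MW}. Closest to our mechanism is the model of H\'ebraud and Lequeux \cite{HL}, a diffusion equation whose diffusion coefficient is proportional to the rate at which mass is removed. Sollich, Olivier and Bresch \cite{SOB} found by a boundary layer analysis that this coefficient decays like the inverse square of time, which corresponds to our rate $n/k$. The physical picture is due to these works. We know of no earlier proof of the order of the termination time, or of a polynomial lower bound on it, for synchronous threshold dynamics on dense Gaussian instances.

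\begin{table}[t]
\centering\small
\caption{Convergence of synchronous binary iterations and a related model.}\label{tab}
\begin{tabular}{lll}\hline
Setting & Reference & Result\\\hline
APPA, smooth objective & \cite{LZ} & finitely many iterations\\
Hopfield network, stored pattern & \cite{KP} & $O(\log\log n)$ iterations\\
Gaussian spin glass & \cite{GDM} & first few iterations as $n\to\infty$\\
H\'ebraud--Lequeux equation & \cite{SOB} & activity of order $t^{-2}$ at time $t$\\
APPA in (S1) and (S2) & Theorem \ref{thm:main} & $\sqrt n$ iterations, up to logarithms\\
Decreasing steps & Theorem \ref{thm:fix} & $O(\log\log n)$ iterations\\\hline
\end{tabular}
\end{table}

\subsection{Contribution and organization}
\textit{1) Matching bounds for finite termination.} In both settings, APPA started at the origin with a large penalty takes between $\sqrt n/\log^Cn$ and $C\sqrt n\log n$ iterations with high probability. For $1\le k\le\sqrt n/\log^Cn$, its $k$th iterate differs from the output in $n/k$ coordinates, up to logarithmic factors (Theorem \ref{thm:main}).

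\textit{2) A proof of critical slowing down.} We analyze a system of Brownian particles in which each removal advances the common clock by one unit. A single heat kernel identity gives both bounds on its lifetime (Theorems \ref{thm:upper} and \ref{thm:lower}). The error in this identity does not accumulate over the rounds, which lets us follow polynomially many of them.

\textit{3) A remedy.} A small adaptive decrease of the step size reaches a P-stationary point with the same parameter in $O(\log\log n)$ iterations (Theorem \ref{thm:fix}).

Our lower bound concerns runs that begin in the binary phase and never backtrack. It makes no claim about the tuned schedules in the experiments of \cite{LZ}.

Section \ref{sec:part} studies the particle system. Section \ref{sec:alg} transfers the results to APPA and presents the remedy. Section \ref{sec:end} concludes.

\subsection{Preliminaries}
We write $[n]:=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The abbreviation w.h.p.\ means with probability tending to one, and $n$ is always large. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. The standard normal distribution function $\Phi$ satisfies
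\begin{equation}\label{mills}
c\,e^{-y^2/2}/(1+y)\le\Phi(-y)\le\tfrac12e^{-y^2/2},\qquad y\ge0.
\end{equation}
Let $\varphi_u(y):=(2\pi u)^{-1/2}e^{-y^2/(2u)}$ and $\gamma:=\sqrt{2/\pi}$. Then $\partial_u\varphi_u=\frac12\varphi_u''$ and $\int_0^w\varphi_u(0)\,du=\gamma\sqrt w$. Moreover,
\begin{equation}\label{heat}
(\varphi_u')^2\le u^{-3/2}\varphi_u,\qquad
-\frac{\varphi_u(0)}{2u}\le\partial_u\varphi_u\le\frac{\varphi_u(0)}{4u},\qquad
|\varphi_u^{(l)}|\le Cu^{-(l+1)/2}\quad(l\le4).
\end{equation}

We use three standard tail bounds. First, let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\overline X$. By Bernstein's inequality, with probability at least $1-n^{-10}$,
\begin{equation}\label{bern}
|X-\overline X|\le C(\overline X\log n)^{1/2}+C\log n,\quad\text{and so}\quad
\tfrac12\overline X-C\log n\le X\le2\overline X+C\log n.
\end{equation}
Second, a continuous martingale $M$ started at zero satisfies \cite[Chapter IV]{RY}
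\begin{equation}\label{expo}
\mathbb P\big(\exists r:\ |M(r)|\ge x,\ \langle M\rangle_r\le v\big)\le2e^{-x^2/(2v)}.
\end{equation}
Third, w.h.p.,
\begin{equation}\label{rip}
\|\G\|\le3,\qquad \|\G_{IJ}\|^2\le C\,\frac sn\log\frac{en}s\quad\text{for all }s\in[n]\text{ and }|I|,|J|\le s.
\end{equation}
The first bound holds because $\|\G\|\to2$ in probability. The second follows from a union bound over $I$, $J$ and $\frac14$-nets of the two unit spheres.

Define $\Prox^\B_{\tau\lambda p}(\z):=\operatorname{argmin}_{\x\in\B}\frac12\|\x-\z\|^2+\tau\lambda p(\x)$. Following \cite{LZ}, a point $\x$ is \emph{P-stationary with parameter $\tau$} if $\x\in\Prox^\B_{\tau\lambda p}(\x-\tau\nabla f(\x))$. We need only one property of the penalty, which is contained in \cite[Lemma 1.1]{LZ}.

\begin{lemma}\label{lem:round}
If $\tau\lambda\ge1/6$, then $\Prox^\B_{\tau\lambda p}(\z)$ is the set of binary points nearest to $\z$.
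\end{lemma}
\begin{proof}
We have $g(x)>3x(1-x)$ on $(0,1)$. So $\frac12(x-z)^2+\tau\lambda g(x)$ strictly exceeds the affine function $\frac12(x-z)^2+\frac12x(1-x)$ on $(0,1)$, and it agrees with that function at $0$ and $1$.
\end{proof}

\section{A Particle System That Drives Its Own Clock}\label{sec:part}
Let $\kappa>0$ and $\nu\ge1$ depend on $n$ in such a way that, for a fixed $A_0$,
\begin{equation}\label{ass}
\nu^{-2}\Phi(-\kappa/\nu)\ge\log^{-A_0}n.
\end{equation}
In Section \ref{sec:alg}, a particle will be a coordinate that has not yet flipped, and its position will measure how far it is from flipping.

\begin{definition}\label{def}
Let $W_1,\dots,W_n$ be independent standard Brownian motions started from $\kappa\sqrt n$ at time $t_{-1}:=-\nu^2n$. Put $t_0:=0$ and $\A_0:=[n]$. Round $k\ge0$ sets
\[
S_k:=\{i\in\A_k:W_i(t_k)<0\},\quad Z_k:=|S_k|,\quad \A_{k+1}:=\A_k\setminus S_k,\quad t_{k+1}:=t_k+Z_k.
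\]
The overshoot of $i\in S_k$ is $\theta_i:=-W_i(t_k)$. The lifetime is $T:=\min\{k\ge0:Z_k=0\}$.
\end{definition}

Thus $t_T\le n$, and $U_k:=t_T-t_k$ particles are removed from round $k$ onward. We also write
\[
Z_{-1}:=\nu^2n,\qquad s_k:=\sqrt{Z_k},\qquad s_k^+:=\max\{s_k,\log n\},\qquad K:=\min\{k\ge0:Z_k<\log^2n\}\le T.
\]
Given the history up to $t_k$, the increments up to $t_{k+1}$ are independent ${\cal N}(0,Z_k)$ variables. Hence w.h.p.
\begin{equation}\label{inc}
|W_i(t_{k+1})-W_i(t_k)|\le Cs_k\sqrt{\log n}\qquad\text{for all }i\text{ and }k.
\end{equation}

\subsection{A heat kernel identity and its consequences}
Put $q(t,a):=n\varphi_{t+\nu^2n}(\kappa\sqrt n+a)$. For $t>t_k$, define
\[
Y_k(t,a):=\sum_{i\in\A_k}\varphi_{t-t_k}(W_i(t_k)+a),\qquad
\widehat Y_k(t,a):=q(t,a)-\sum_{0\le j<k}\sum_{i\in S_j}\varphi_{t-t_j}(a-\theta_i).
\]
The first quantity is a smoothed density of the remaining particles at the point $-a$. The second predicts it from the removed particles alone.

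\begin{lemma}\label{lem:id}
W.h.p., for all $0\le k\le T$ and all integers $t_k<t\le n^3$ and $0\le a\le n$,
\[
|Y_k(t,a)-\widehat Y_k(t,a)|\le C\log n+\frac{Y_k(t,a)}{3\sqrt{t-t_k}}.
\]
\end{lemma}
\begin{proof}
Fix $t$ and $a$. For $r\le t-1$, let $Y(r)$ be the sum of $\varphi_{t-r}(W_i(r)+a)$ over the particles not removed strictly before time $r$. By It\^o's formula,
\begin{equation}\label{ito}
Y(r)=q(t,a)-\sum_{j\ge0:\,t_j<r}\ \sum_{i\in S_j}\varphi_{t-t_j}(a-\theta_i)+M(r),
\end{equation}
where $M$ is a continuous martingale with $M(t_{-1})=0$. By \eqref{heat},
\[
d\langle M\rangle_r\le(t-r)^{-3/2}Y(r)\,dr.
\]
In particular, $\langle M\rangle_{t-1}\le n$. Apply \eqref{expo} with $v=1,2,4,\dots$ and take a union bound. W.h.p., for all $t,a,r$,
\begin{equation}\label{selfb}
M(r)^2\le C(1+\langle M\rangle_r)\log n.
\end{equation}

Now fix $k$ with $t_k<t$, and let $M^*:=\sup_{r\le t_k}|M(r)|$. Since $Z_j=t_{j+1}-t_j$, the particles removed in a round $j<k$ contribute at most $\int_{t_j}^{t_{j+1}}\varphi_{t-r}(0)\,dr$ to the sum in \eqref{ito}. Comparing \eqref{ito} at $r\le t_k$ and at $t_k$ therefore gives
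\[
Y(r)\le Y_k(t,a)+\gamma\sqrt{t-r}+2M^*.
\]
It follows that $\langle M\rangle_{t_k}\le2Y_k(t,a)/\sqrt{t-t_k}+4M^*+C\log n$. Inserting this in \eqref{selfb} yields
\[
M^*\le C\log n+C\Big(\frac{Y_k(t,a)\log n}{\sqrt{t-t_k}}\Big)^{1/2}.
\]
Since $Y_k-\widehat Y_k=M(t_k)$, the inequality of arithmetic and geometric means finishes the proof.
\end{proof}

Write $V_k(w):=Y_k(t_k+w,0)$, and let $d_k:=V_k(1)$ be the density at the boundary. The next lemma bounds the whole profile in terms of $d_k$.

\begin{lemma}\label{lem:prof}
W.h.p., for all $0\le k\le T$, all integers $1\le w\le n^2$ and all $y\ge1$,
\begin{align}
V_k(w)&\le\gamma\sqrt w-\frac{w}{4\sqrt{t_k+w}}+C(d_k+\log n),\label{prof}\\
|\{i\in\A_k:|W_i(t_k)|\le y\}|&\le Cy(y+d_k+\log n).\label{count}
\end{align}
\end{lemma}
\begin{proof}
The function $\psi(u):=\varphi_u(0)/(2u)=-\partial_u\varphi_u(0)$ is decreasing. By \eqref{heat} and $\nu\ge1$, we have $\partial_tq(t,0)\le\frac14\varphi_t(0)$. Hence
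\[
\partial_t\widehat Y_k(t,0)\le\tfrac14\varphi_t(0)+\sum_{0\le j<k}Z_j\psi(t-t_j)
\le\tfrac14\varphi_t(0)+\int_0^{t_k}\psi(t-r)\,dr
\le\varphi_{t-t_k}(0)-\frac1{4\sqrt t}.
\]
Integrate from $t_k+1$ to $t_k+w$, and apply Lemma \ref{lem:id} at both ends. This gives \eqref{prof} with the extra term $V_k(w)/(3\sqrt w)$ on the right. That inequality implies $V_k(w)\le C(\sqrt w+d_k+\log n)$, so the extra term can be absorbed into the last term of \eqref{prof}.

For $y\le n$, the left side of \eqref{count} is at most $C\sqrt w\,V_k(w)$ with $w=\lceil y^2\rceil$. For $y>n$ the bound is trivial.
\end{proof}

After a short transient, consecutive rounds have comparable sizes. Let $k_1:=\lceil\log\log n\rceil$, and let $Z_k'$ count the $i\in S_k$ with $s_{k-1}\le\theta_i\le2s_{k-1}$.

\begin{lemma}\label{lem:reg}
The following statements hold w.h.p.
\begin{itemize}[leftmargin=16pt]
\item[1)] For $0\le k\le K$, we have $d_k\le Cs_k^+$, $Z_k\le CZ_{k-1}$ and $\sum_{i\in S_k}\theta_i^2\le CZ_{k-1}^2$.
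\item[2)] We have $K>k_1$, $Z_{k_1}\ge n/\log^Cn$, and $Z_k\ge Z_k'\ge cZ_{k-1}$ for $k_1\le k\le K$.
\end{itemize}
\end{lemma}
\begin{proof}
For $-1\le k<K$, we apply \eqref{bern} conditionally on the history up to $t_k$. This is done for $O(n^2)$ sums in total, and a bar denotes a conditional mean. Put $y_i:=W_i(t_k)/s_k\ge0$ for $i\in\A_{k+1}$, and $P_k:=\sum_ie^{-y_i^2/2}$. Note that $\overline Z_{k+1}=\sum_i\Phi(-y_i)\le P_k$.

1) We prove $d_k\le Ds_k^+$ by induction, for a large constant $D\ge1$. In this step, $C$ does not depend on $D$. Suppose that $k=-1$, or that $0\le k<K$ and the claim holds for $k$. Then, for every $y\ge1$, at most $CDy^2Z_k$ of the $y_i$ lie below $y$. This follows from $Z_{-1}\ge n$ in the first case and from \eqref{count} in the second. Hence
\[
\sum_i(1+y_i)e^{-y_i^2/2}\le CDZ_k.
\]
By \eqref{mills} and the Cauchy--Schwarz inequality, $P_k^2\le CDZ_k\overline Z_{k+1}$. Next,
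\[
\overline d_{k+1}=\sum_i\varphi_{Z_k+1}(s_ky_i)\le2P_k/s_k+1,
\]
because the terms with $y_i^2>Z_k\ge\log^2n$ add up to at most one. Thus $\overline d_{k+1}\le C(D\overline Z_{k+1})^{1/2}+1$. By \eqref{bern}, $d_{k+1}\le C\sqrt D\,s_{k+1}^+$, which closes the induction for large $D$.

We now know that $P_k\le CZ_k$, so $Z_{k+1}\le CZ_k$. The conditional mean of $\sum_{i\in S_{k+1}}\theta_i^2$ is at most $Z_kP_k$. By \eqref{inc}, its terms may be truncated at $CZ_k\log n$. Then \eqref{bern} bounds the sum by $CZ_k^2+CZ_k\log^2n\le CZ_k^2$.

2) Let $z\le s_k$ with $z^2\in[n]$. The number of $i\in\A_{k+1}$ with $W_i(t_{k+1})\in[0,z]$ has conditional mean at least $c(z/s_k)P_k\ge c(z/s_k)\overline Z_{k+1}$. For $0\le k<K$, use this one round earlier, with $z=\min\{s_{k-1},s_k\}$. It shows that at least $c\min\{1,s_k/s_{k-1}\}Z_k-C\log n$ particles survive round $k$ inside $[0,s_k]$. Each of them lands in $[-2s_k,-s_k]$ at time $t_{k+1}$ with probability at least $c$. So, for a constant $c_0\in(0,1)$,
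\begin{equation}\label{ratio}
\frac{Z_{k+1}}{Z_k}\ge\frac{Z_{k+1}'}{Z_k}\ge c_0\min\Big\{1,\sqrt{Z_k/Z_{k-1}}\Big\}-\frac{C\log n}{Z_k},\qquad0\le k<K.
\end{equation}

Let $c_1:=c_0^2/4$ and $\beta:=\frac12\log^{-A_0}n$. We claim that $Z_k/Z_{k-1}\ge c_1\beta^{2^{-k}}$ for $0\le k\le K$, and that the same holds for $Z_k'/Z_{k-1}$ when $k\ge1$. The case $k=0$ follows from \eqref{ass}. If the claim holds up to $k$, then $Z_k\ge nc_1^{k+1}\beta^2$. For $k<K$, \eqref{ratio} gives the next case provided that
\[
C\log n/Z_k\le c_1\beta^{2^{-k-1}}.
\]
For $k\le k_1$, this holds because $Z_k\ge n/\log^Cn$, which also shows that $K>k_1$. For $k\ge k_1$, it holds because $\beta^{2^{-k}}\ge\frac12$ and $Z_k\ge\log^2n$. The claim implies 2).
\end{proof}

\subsection{Bounds on the lifetime}
The upper bound comes from the negative term in \eqref{prof}.

\begin{theorem}\label{thm:upper}
W.h.p., $U_k\le Cs_k^+\sqrt{t_T}$ for all $0\le k\le K$. Consequently, $U_k\le Cn/k$ for $1\le k\le K$, and $T\le C\sqrt n\log n$.
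\end{theorem}
\begin{proof}
Let $w:=\lceil C_1s_k^+\sqrt{t_{k+1}}\rceil$, where $C_1$ is a large constant. This number is known at time $t_k$. Let $X$ count the $i\in\A_k$ whose path visits $(-\infty,0]$ during $[t_k,t_k+w]$. A Brownian motion started from $y\ge0$ does so with probability
\[
2\Phi(-y/\sqrt w)=\int_0^w\varphi_u(y)\frac{\gamma\,du}{\sqrt{w-u}}.
\]
Indeed, as functions of $w$, both sides have Laplace transform $z\mapsto e^{-y\sqrt{2z}}/z$.

Since $\varphi_u\le(1+u^{-1/2})\varphi_{\lceil u\rceil}$, \eqref{prof} and Lemma \ref{lem:reg} give, for real $0<u\le w$,
\[
V_k(u)\le\gamma\sqrt u-\frac{u}{4\sqrt{t_k+w}}+Cs_k^+(1+u^{-1/2}).
\]
The conditional mean of $X$ therefore satisfies
\[
\overline X\le Z_k+\int_0^wV_k(u)\frac{\gamma\,du}{\sqrt{w-u}}
\le Z_k+w-\frac{\gamma w^{3/2}}{3\sqrt{t_k+w}}+Cs_k^+\sqrt w .
\]
Because $(s_k^+)^2\le t_{k+1}$, we have $Z_k\le s_k^+\sqrt w$ and $t_k+w\le3C_1t_{k+1}$. Hence
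\[
\overline X\le w-(c\sqrt{C_1}-C)s_k^+\sqrt w,
\]
with $c,C$ independent of $C_1$. For large $C_1$, \eqref{bern} gives $X\le w$ for all $k\le K$ w.h.p.

If $l\ge k$ and $t_l\le t_k+w$, then $t_{l+1}-t_k=|S_k\cup\dots\cup S_l|\le X\le w$. By induction, $U_k\le w$, which is the first assertion.

For $k<K$, this gives $U_k-U_{k+1}=Z_k\ge cU_k^2/n$. So $1/U_k$ increases by at least $c/n$ per round, and $U_k\le Cn/k$ for $1\le k\le K$. We also have $U_K\le C\sqrt n\log n$. Finally, $T\le k+U_k$ for every $k\le T$, and we take $k=\min\{K,\lceil\sqrt n\rceil\}$.
\end{proof}

For the lower bound, we look backward from round $K$. Almost no remaining particle is then on the negative half-line, so $\widehat Y_K(t,a)$ nearly vanishes for all $a\ge0$ when $t$ is slightly larger than $t_K$. We show that this forces the preceding rounds to be small.

\begin{theorem}\label{thm:lower}
W.h.p., every integer $1\le k\le\sqrt n/\log^Cn$ satisfies $k<K$ and $U_k\ge n/(k\log^Cn)$.
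\end{theorem}
\begin{proof}
We work on the events of Lemmas \ref{lem:id}--\ref{lem:reg}. Put
\[
t^*:=t_K+\lceil\log^2n\rceil,\qquad u_j:=t^*-t_j,\qquad\delta_j:=Z_j/u_j\le1.
\]
Unless stated otherwise, $j$ ranges over $k_1\le j<K$. For these $j$ we have $u_{j+1}\ge Z_{j+1}\ge cZ_j$. So $u_j\le C_0u_{j+1}$ for a constant $C_0$.

\emph{Step 1: an identity on the negative half-line.}
For $a\ge0$, treating the particles of $S_K$ separately gives
\[
Y_K(t^*,a)\le V_K(u_K)+Z_K/\sqrt{u_K}\le C\log n.
\]
By Lemma \ref{lem:id}, $|\widehat Y_K(t^*,a)|\le C\log n$ for all integers $0\le a\le n$. Define
\begin{align*}
R_j(a)&:=\sum_{i\in S_j}\varphi_{u_j}(a-\theta_i)-\int_{u_{j+1}}^{u_j}\varphi_u(a)\,du,\\
h(a)&:=q(t^*,a)-\sum_{0\le l<k_1}\sum_{i\in S_l}\varphi_{u_l}(a-\theta_i)-\int_0^{u_{k_1}}\varphi_u(a)\,du.
\end{align*}
Since $\int_0^{u_K}\varphi_u(a)\,du\le C\log n$, we obtain, for the same integers $a$,
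\begin{equation}\label{star}
\Big|\sum_jR_j(a)-h(a)\Big|\le C\log n.
\end{equation}
The function $h$ is continuous on $[0,\infty)$. For $a>0$, the integral in its definition has second derivative $2\varphi_{u_{k_1}}(a)$. As $u_{k_1}\ge Z_{k_1}\ge n/\log^Cn$, \eqref{heat} gives
\begin{equation}\label{hpp}
|h''(a)|\le\Lambda:=n^{-1/2}\log^Cn,\qquad a>0.
\end{equation}

\emph{Step 2: the contribution of one round.}
Let
\[
\omega_j:=R_j'(0)=\sum_{i\in S_j}\frac{\theta_i}{u_j}\varphi_{u_j}(\theta_i).
\]
By Lemma \ref{lem:reg}, $Z_{j-1}$, $Z_j$ and $Z_j'$ are comparable, and $Z_j\le u_j$. Keeping only the particles counted by $Z_j'$ yields
\begin{equation}\label{omega}
\omega_j\ge c\,\delta_j^{3/2}.
\end{equation}
The interval $[u_{j+1},u_j]$ has length $|S_j|$, so the zeroth-order terms in $R_j$ cancel. By Taylor's formula, \eqref{heat} and $\sum_{i\in S_j}\theta_i^2\le CZ_j^2$, the function $\widetilde E_j:=R_j+(\sum_{i\in S_j}\theta_i)\varphi_{u_j}'$ satisfies
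\[
|\widetilde E_j^{(l)}|\le CZ_j^2u_j^{-(l+3)/2},\qquad l=0,1,2.
\]
The function $E_j(a):=\widetilde E_j(a)-\widetilde E_j'(0)\,ae^{-a^2/(2u_j)}$ obeys the same bounds, and $E_j'(0)=0$. Therefore
\[
R_j(a)=\omega_j\,ae^{-a^2/(2u_j)}+E_j(a),\qquad
\frac{|E_j(a)-E_j(0)|}{a}\le C\delta_j^2\min\Big\{\frac{\sqrt{u_j}}a,\frac a{\sqrt{u_j}}\Big\}.
\]
Put $\Psi(a):=\sum_j\omega_je^{-a^2/(2u_j)}$. Take the difference of the relations \eqref{star} at $a$ and at $0$, divide by $a$, and use \eqref{hpp}. For integers $1\le a\le n$, this gives
\begin{equation}\label{flat}
|\Psi(a)-h'(0+)|\le C\sum_j\delta_j^2\min\Big\{\frac{\sqrt{u_j}}a,\frac a{\sqrt{u_j}}\Big\}+\frac{C\log n}a+\Lambda a.
\end{equation}

\emph{Step 3: comparison of scales.}
A round lowers $\Psi$ by at least $c\delta_j^{3/2}$, but it adds at most $C\delta_j^2$ to the error in \eqref{flat}. To use this difference, let $m_0:=\lceil\log_2\log n\rceil$ and $m_1:=\lfloor\log_2(1/\Lambda)\rfloor$, and define
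\[
b_m:=\sum_{j:\,4^m\le u_j<4^{m+1}}\delta_j^{3/2},\qquad
v_m:=2^{m_0-m}+2^{m-m_1},\qquad
e_m:=v_m+\sum_lb_l^{4/3}2^{-|m-l|}.
\]
Over the range defining $b_m$, we have $\sum Z_j\le4^{m+1}$ and $\sum\delta_j^2\le b_m^{4/3}$. The first bound gives $b_m\le4$. The second, with \eqref{flat}, gives $|\Psi(2^m)-h'(0+)|\le Ce_m$ for $m_0\le m\le m_1$. By \eqref{omega}, $\Psi(2^m)-\Psi(2^{m+1})\ge cb_m$. Hence
\begin{equation}\label{key}
\sum_{l=m}^{m'-1}b_l\le C(e_m+e_{m'}),\qquad m_0\le m<m'\le m_1.
\end{equation}
The numbers $e_m$ are bounded on this range. So \eqref{key} gives $\sum_{l=m_0}^{m_1-1}b_l\le C$, and then $\sum_{m=m_0}^{m_1}e_m\le C$.

Let $J$ be a large fixed integer. Until it is chosen, $C$ does not depend on $J$. Among the first $J$ indices of $[m_0,m_1]$, and among the last $J$, there is one with $e_m\le C/J$. Applying \eqref{key} to this pair gives $b_l\le C/J$ on $I:=[m_0+J,m_1-J)$. Next, take $m'=m+1$ in \eqref{key} and use $e_{m+1}\le2e_m$. This gives
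\begin{equation}\label{rec}
b_m\le C\sum_{l\in I}b_l^{4/3}2^{-|m-l|}+C2^Jv_m,\qquad m\in I.
\end{equation}
Let $\Xi:=\max_{m\in I}b_m/v_m^{9/10}$. We have $v_l\le2^{|m-l|}v_m$, and $v_m\le2$ on $I$. So \eqref{rec} implies
\[
\Xi\le CJ^{-1/3}\Xi+C2^J.
\]
Fix $J$ so that the first coefficient is at most $\frac12$. Then $\Xi$ is bounded, and $b_l^{4/3}\le Cv_l^{6/5}$ on $I$. A second use of \eqref{rec} gives
\begin{equation}\label{bm}
b_m\le Cv_m\sum_{l\in I}v_l^{1/5}+Cv_m\le Cv_m.
\end{equation}
The bound $b_m\le Cv_m$ also holds outside $I$, where $v_m\ge2^{-J}$.

\emph{Step 4: counting rounds.}
Let $\sqrt n\le u\le u_{k_1}/(2C_0)$, and let ${\cal J}$ be the set of $j$ with $u\le u_j\le2C_0u$. The first $u_j$ that is at most $2C_0u$ is at least $2u$, and $u_K<u$. So $\sum_{j\in\cal J}Z_j\ge u$.

The set ${\cal J}$ meets a bounded number of scales $m$. Since $u\ge\sqrt n$, each of them has $v_m\le\sqrt{u/n}\log^Cn$. Thus \eqref{bm} gives $\sum_{j\in\cal J}Z_j^{3/2}\le u^2n^{-1/2}\log^Cn$. By H\"older's inequality,
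\[
|{\cal J}|\ge\frac{(\sum_{j\in\cal J}Z_j)^3}{(\sum_{j\in\cal J}Z_j^{3/2})^2}\ge\frac n{u\log^{C_2}n}
\]
for a large constant $C_2$. For $1\le k\le\sqrt n/(2\log^{C_2}n)$, the choice $u=n/(2k\log^{C_2}n)$ is admissible and gives $|{\cal J}|\ge2k$. Hence $k<K$ and $u_k\ge u$. Finally, $U_k\ge u_k-u_K\ge u/2$.
\end{proof}

\begin{remark}
The proofs have the following informal reading. If the particles have density $2y$ at height $y>0$, then one particle reaches zero per unit of time. Each removal thus causes one more on average. Inequality \eqref{prof} bounds the profile from above by this critical one. On the other hand, removal in rounds leaves a layer of survivors near zero, and the weights $\omega_j$ measure how much these layers steepen the profile as the rounds shrink. Step 3 shows that the two effects are compatible only if the rounds shrink slowly.
\end{remark}

\section{Algorithm and convergence}\label{sec:alg}
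APPA \cite[Algorithm 1]{LZ} has parameters $\lambda_0,\eta,\sigma>0$ and $\alpha,\varepsilon\in(0,1)$. In iteration $k$, it tries $\tau_k=\eta,\alpha\eta,\alpha^2\eta,\dots$ in
\begin{equation}\label{step}
\x^{k+1}\in\Prox^\B_{\tau_k\lambda_kp}\big(\x^k-\tau_k\nabla f(\x^k)\big)
\end{equation}
until $F(\x^{k+1};\lambda_k)\le F(\x^k;\lambda_k)-\frac\sigma2\|\x^{k+1}-\x^k\|^2$. It stops if $\x^k$ is binary and $\|\x^{k+1}-\x^k\|<\varepsilon$. Otherwise it chooses $\lambda_{k+1}\ge\lambda_k$ by a rule that plays no role here.

Suppose that $\x^k$ is binary and $\tau_k\lambda_k\ge1/6$. By Lemma \ref{lem:round}, step \eqref{step} flips coordinate $i$ if
\begin{equation}\label{flip}
(1-2x_i^k)\nabla_if(\x^k)<-\frac1{2\tau_k},
\end{equation}
and keeps it if the reverse strict inequality holds.

\subsection{Convergence analysis}
We begin with what sufficient decrease gives.

\begin{lemma}\label{lem:det}
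Let $\|\G\|\le3$ and let $\x^0$ be binary. Run \eqref{step} for $k<N$ with $\tau_k=\tau$, where $\tau\lambda_k\ge1/6$ and $\Gamma:=1/\tau-\mu>3$. Then
\[
f(\x^{k+1})\le f(\x^k)-\frac{\Gamma-3}2\|\x^{k+1}-\x^k\|^2,\qquad
\sum_{k=1}^{N-1}\|\x^{k+1}-\x^k\|^2\le\frac{\Gamma+3}{\Gamma-3}\,n.
\]
\end{lemma}
\begin{proof}
The point $\x^{k+1}$ minimizes
\[
\ell_k(\x):=f(\x^k)+\langle\nabla f(\x^k),\x-\x^k\rangle+\frac1{2\tau}\|\x-\x^k\|^2
\]
over $\{0,1\}^n$. The difference $\ell_k(\x)-f(\x)$ lies between $\frac{\Gamma-3}2\|\x-\x^k\|^2$ and $\frac{\Gamma+3}2\|\x-\x^k\|^2$. This gives the first inequality. It also gives $f(\x^1)\le\ell_0(\x^1)\le\ell_0(\x^N)\le f(\x^N)+\frac{\Gamma+3}2n$, and summation gives the second.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{f} in setting (S1) or (S2). Run APPA from $\x^0={\bf0}$ with a fixed $\sigma>0$ and any $\lambda_0\ge1/(6\eta)$. Let $T$ be the index at which it stops. Then w.h.p.
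\[
\frac{\sqrt n}{\log^Cn}\le T\le C\sqrt n\log n,
\]
and
\[
\frac n{k\log^Cn}\le\|\x^k-\x^T\|^2\le\frac{Cn}k\qquad\text{for all }1\le k\le\frac{\sqrt n}{\log^Cn}.
\]
\end{theorem}
\begin{proof}
Put $\kappa:=1/(2\eta)$ and $\Gamma:=2\kappa-\mu$. In both settings, \eqref{ass} holds and $\Gamma\to\infty$. By \eqref{rip} and Lemma \ref{lem:det}, w.h.p.\ all iterates are binary and $\tau_k=\eta$ is always accepted. APPA then stops at the first $k$ with $\x^{k+1}=\x^k$. We compare it with a recursion that never reverses a flip.

\emph{1) The irreversible recursion.} Let $\y^0:={\bf0}$ and $\A_k:=\{i:y_i^k=0\}$. Obtain $\y^{k+1}$ from $\y^k$ by setting to one the coordinates in
\[
S_k:=\{i\in\A_k:\ \kappa+\nu\zeta_i+(\G\y^k)_i<0\}.
\]
To generate this sequence, first reveal $\boldsymbol\zeta$. Once $S_k$ is known, reveal only the sums
\[
\xi_{jk}:=\sqrt n\sum_{i\in S_k}G_{ij},\qquad j\in\A_{k+1}.
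\]
No entry of $\G$ with both indices in $\A_k$ has occurred in an earlier sum. Given the past, the new sums are therefore independent ${\cal N}(0,|S_k|)$ variables. So the numbers $\sqrt n(\kappa+\nu\zeta_i+(\G\y^k)_i)$, $i\in\A_k$, have the joint law of the positions $W_i(t_k)$ in Definition \ref{def}. We use the notation of Section \ref{sec:part} for them. In particular, $\|\y^k-\y^T\|^2=U_k$. By Theorems \ref{thm:upper} and \ref{thm:lower}, it remains to prove that w.h.p.\ $\x^k=\y^k$ for all $k$.

\emph{2) The gradient after a flip.} Condition on $\boldsymbol\zeta$ and on all the revealed sums. Each entry of $\G$ above the diagonal occurs in at most one sum. The blocks $(\sqrt nG_{ij})_{i\in S_k}$, $j\in\A_{k+1}$, are thus independent standard Gaussian vectors conditioned on their sums, and all other entries are unconditioned. For $i\in S_k$ and $k<l\le T$, the variable $\sqrt n(\G(\y^l-\y^k))_i$ is consequently Gaussian. Its variance is at most $t_T$, and its mean is
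\[
\frac1{Z_k}\sum_{j\in S_{k+1}\cup\dots\cup S_{l-1}}\xi_{jk}.
\]
By \eqref{inc}, this mean is at most $CU_k\sqrt{\log n}/s_k$. Theorem \ref{thm:upper} gives $U_k\le Cs_k\sqrt{t_T}\log n$ for every $k<T$; for $k\ge K$, use $U_k\le U_K$ and $s_k\ge1$. A Gaussian union bound now shows that w.h.p., for all such $i,k,l$,
\begin{equation}\label{back}
(\G(\y^l-\y^k))_i\le C\sqrt{t_T/n}\,\log^{3/2}n.
\end{equation}

The right side of \eqref{back} is w.h.p.\ less than $\Gamma$. In (S2), this follows from $\Gamma\ge c\log^2n$. In (S1), we have $\kappa^2\ge16\log\log n$. A particle then reaches zero by time $n$ with probability $2\Phi(-\kappa/\sqrt2)\le\log^{-4}n$. By Markov's inequality, $t_T\le n\log^{-3}n$ w.h.p. So the right side of \eqref{back} is bounded, whereas $\Gamma\to\infty$.

\emph{3) Equality of the two sequences.} Suppose that $\x^l=\y^l$. Almost surely there are no ties among the zero coordinates, so by \eqref{flip} exactly those in $S_l$ flip. A coordinate equal to one belongs to some $S_k$ with $k<l$. For this coordinate,
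\[
\nabla_if(\y^l)=\nabla_if(\y^k)+\mu+(\G(\y^l-\y^k))_i<-\kappa+\mu+\Gamma=\kappa.
\]
It therefore does not flip, and $\x^{l+1}=\y^{l+1}$.
\end{proof}

\subsection{Acceleration by a decreasing step size}
The slow phase is caused by coordinates that only just fail the test \eqref{flip}. If the threshold recedes a little after each small round, these coordinates gain a margin. Put $\rho_k:=\|\x^{k+1}-\x^k\|^2/n$, and replace the line search by
\begin{equation}\label{rule}
\frac1{\tau_0}:=\frac1\eta-1,\qquad
\frac1{\tau_{k+1}}:=\begin{cases}1/\tau_k+\rho_k^{1/4},&\rho_k\le\rho_*,\\ 1/\tau_k,&\rho_k>\rho_*.\end{cases}
\end{equation}
The contraction argument below is of the kind used in \cite{KP}. There the margin comes from a stored pattern, and here it comes from \eqref{rule}.

\begin{theorem}\label{thm:fix}
There is an absolute constant $\rho_*>0$ for which the following holds on the event \eqref{rip}. Let $\mu\ge0$, $\eta\le1/(\mu+5)$ and $\lambda_k\ge1/(6\eta)$. Let the linear term of $f$ and the binary point $\x^0$ be arbitrary. Then \eqref{step} with the steps \eqref{rule} reaches $\x^{k+1}=\x^k$ for some $k\le C\log\log n$, and this point is P-stationary with parameter $\eta$.
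\end{theorem}
\begin{proof}
The step is constant until the first $k$ with $\rho_k\le\rho_*$. Since $1/\tau_0-\mu\ge4$, Lemma \ref{lem:det} shows that this $k$ is at most $1+7/\rho_*$.

Suppose that $0<\rho_k\le\rho_*$ and $\tau_{k+1}\ge\eta$. Let $\Delta:=\x^{k+1}-\x^k$, and let $i$ flip in iteration $k+1$. If $i$ did not flip in iteration $k$, then \eqref{flip} gives
\[
|(\G\Delta)_i|\ge\frac1{2\tau_{k+1}}-\frac1{2\tau_k}=\frac{\rho_k^{1/4}}2.
\]
If it did, then $|(\G\Delta)_i|\ge1/\tau_k-\mu\ge4$, which is stronger. Take a set $I$ of $n\min\{\rho_k,\rho_{k+1}\}$ such coordinates. By \eqref{rip},
\[
\tfrac14|I|\rho_k^{1/2}\le C\rho_k\log(e/\rho_k)\cdot n\rho_k.
\]
For small $\rho_*$, this gives $|I|\le n\rho_k^{5/4}<n\rho_k$. Hence $\rho_{k+1}\le\rho_k^{5/4}$.

Take also $\rho_*\le16^{-4}$. The increments $\rho_k^{1/4}$ then at least halve in each iteration, so their sum is at most $2\rho_*^{1/4}<1$. This maintains $\tau_k\ge\eta$ throughout the induction. After $O(\log\log n)$ further iterations, $\rho_k<1/n$, and thus $\x^{k+1}=\x^k$. At that point,
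\[
(1-2x_i^k)\nabla_if(\x^k)\ge-\frac1{2\tau_k}\ge-\frac1{2\eta}\qquad\text{for all }i.
\]
By Lemma \ref{lem:round}, this is P-stationarity with parameter $\eta$.
\end{proof}

\section{Conclusion}\label{sec:end}
On the Gaussian instances studied here, the binary phase of APPA converges sublinearly and lasts $\sqrt n$ iterations up to logarithmic factors, even when the objective is almost separable. The delay comes from the fixed threshold, since a slightly receding one gives the same stationarity guarantee in $O(\log\log n)$ iterations. Two questions remain open. One is the exact logarithmic factor. The other is the indefinite setting with a step size independent of $n$, where our argument does not exclude reversed flips and the reduction to Definition \ref{def} is unavailable.

\end{document}
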